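# Gain per Effort Buys Too Many Replications: The Regret of Bayesian Subgoal Design for Every Replication Menu

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning an exploration strategy on sampled environments involves two kinds of noise: variation between environments, and variation between runs in one environment. Replication reduces only the second. The BESD algorithm of Wang, Poloczek, and Jiang selects the number of replications from a user-supplied menu by maximizing the knowledge gradient per unit cost. It is known to be consistent for finite menus. We ask how the menu affects its rate of convergence, and give matching upper and lower bounds for every menu. After $B$ interactions, the Bayes regret has order $1/B$ when only single runs are offered. It has order $1/\sqrt B$ when every number of replications is offered, and we find the exact constant. The worst menu that offers single runs gives order $1/\log B$, and two options suffice for this. The results hold under the algorithm's own model, for every nondegenerate prior on a finite set of designs.

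## 1 Introduction

Bayesian optimization (BO) is often used when the experimenter controls both what to evaluate and how much to spend on the evaluation. A common way to make the two decisions together is to divide an acquisition function by the cost. The hope is that a user can offer a wide range of options and leave the algorithm to find the economical ones.

An example comes from reinforcement learning. Wang, Poloczek, and Jiang (2023) search for subgoals that help an agent explore a random environment. Each iteration of their algorithm, *Bayesian exploratory subgoal design* (BESD), draws a fresh environment, trains $q$ independent agents in it for $\tau$ interactions each, and averages their scores. The algorithm chooses the subgoals, $\tau$, and $q$ to maximize the one-step gain per interaction. We call the set $\mathcal Q$ of permitted values of $q$ the *menu*. Their experiments use menus such as $\{5,20\}$ and $\{10,50\}$.

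Their consistency theorem treats all finite menus alike, so it leaves a practical question open: **what does it cost to offer the algorithm more choices?** We show that the menu can change the rate of convergence. As evidence accumulates, BESD pays more and more to remove replication noise that is already negligible next to the environment noise.

### 1.1 Our Contributions

We first determine the Bayes regret of BESD as a function of both the cost and the menu, up to constants that depend on neither (Theorem 1). We then obtain the exact asymptotic regret for the unrestricted menu, and show that on almost every run a budget $B$ buys only order $B^{1/3}$ training environments (Theorem 2). Both results persist when the gain is divided by any positive power of the cost. To our knowledge, these are the first matching regret bounds that describe how a cost-aware acquisition function depends on its replication menu.

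## 2 Related Work

### 2.1 Convergence of the Knowledge Gradient

Consistency is known for correlated finite priors (Frazier et al., 2009), for several information sources (Poloczek et al., 2017), and for continuous domains (Bect et al., 2019). Wang et al. (2023) extend it to the choice of replications. For independent alternatives with equal costs, Ryzhov (2016) derives limiting sampling proportions and Li and Gao (2022) give exponential error bounds on a fixed instance. Neither of these rate analyses lets the algorithm choose its effort.

Komiyama et al. (2021) show that the optimal Bayes simple regret for Bernoulli arms has order $1/B$ and comes from near ties between the best two arms. We adopt their focus on near ties. We also use the classical representation of a Gaussian posterior by Brownian motion, as in Chernoff (1961).

### 2.2 Value per Unit Cost

Information gain per unit cost is asymptotically optimal in regular estimation problems (Kujala, 2015). In optimization, ratio rules are known to overuse *cheap* evaluations. Wu et al. (2019) observe this for nearly free fidelities, and Astudillo et al. (2021) construct priors on which expected improvement per unit cost has an unbounded approximation ratio. The failure studied here is an overuse of *expensive* evaluations, and it needs no special prior.

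### 2.3 Replication and Nonconcavity

The underlying cause is that information is not a concave good (Radner and Stiglitz, 1984). The closest antecedent of our one-step calculation is Frazier and Powell (2010). They study the batch size that maximizes value per sample and find that it grows with the standardized gap between alternatives. In their model, replication can remove all of the noise. Binois et al. (2019) and Binois and Larson (2025) develop adaptive replication methods for surrogate modeling and local optimization. Our concern is the long-run regret caused by repeating the ratio choice when some noise cannot be averaged away.

## 3 Problem Formulation

### 3.1 Surrogate Model

Label the discretized set of subgoal designs $1,\dots,M$, where $M\ge2$. Training lengths lie in a finite set $\mathcal T\subset\mathbb N=\{1,2,\dots\}$ with maximum $\tau_{\max}$. Under the product kernel of BESD, learning curves are affine:
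$$
f(i,\tau)=\frac{\tau}{\tau_{\max}}X_i+\Bigl(1-\frac{\tau}{\tau_{\max}}\Bigr)\tilde X_i .
$$
Here $X_i$ is the test performance of design $i$. We allow any nondegenerate Gaussian prior on $(X,\tilde X)\in\mathbb R^{2M}$. This covers the Matérn product kernel of Wang et al. whenever its matrix $\Sigma_\phi$ is positive definite.

A menu is any nonempty set $\mathcal Q\subseteq\mathbb N$. An action $a=(\theta,\tau,q)$ with $q\in\mathcal Q$ costs $q\tau$. It returns $f(\theta,\tau)$ plus independent centered Gaussian noise of variance
$$
\lambda(q)=\sigma_{\rm env}^2+\sigma_{\rm rep}^2/q,\qquad \sigma_{\rm env},\sigma_{\rm rep}>0 .
$$
The hyperparameters are fixed, and $f$ is drawn from the prior.

### 3.2 Acquisition Function

Let $\mathcal F^n$ be the history after $n$ evaluations, and let $\mu_i^n=\mathbb E[X_i\mid\mathcal F^n]$. The *leader* $\theta^n_{\rm rec}$ maximizes $\mu_i^n$. The knowledge gradient is
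$$
\nu^n(a)=\mathbb E\bigl[\max_i\mu_i^{n+1}\mid\mathcal F^n,\ a^n=a\bigr]-\max_i\mu_i^n .
$$
Fix $\alpha>0$ and consider the rule
$$
a^n=(\theta^n,\tau^n,q^n)\in\operatorname*{arg\,max}_{\theta,\ \tau,\ q\in\mathcal Q}\ \frac{\nu^n(\theta,\tau,q)}{(q\tau)^\alpha},\tag{1}
$$
with ties broken in a fixed measurable way. BESD is the case $\alpha=1$. The maximum exists because $\nu^n$ is bounded and is positive for some action.

### 3.3 Regret as a Function of Cost

The rule is not told a budget. As in the performance plots of Wang et al., we assess its latest recommendation at a given cumulative cost $B\ge1$:
$$
N_B=\max\Bigl\{n:\sum_{k<n}q^k\tau^k\le B\Bigr\},\qquad
r_B=\max_iX_i-X_{\theta^{N_B}_{\rm rec}},\qquad
R_{\mathcal Q}(B)=\mathbb E\,r_B .
$$

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the prior, $\mathcal T$, the noise variances, and $\alpha$. In particular, **they never depend on $\mathcal Q$ or $B$**. We write $x\asymp y$ for $cy\le x\le Cy$.

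## 4 The Regret of Cost-Aware Replication

### 4.1 The Effective Number of Environments

For $x\ge0$, let $q_{\mathcal Q}(x)$ be the smallest minimizer of
$$
\frac xq+\log q\quad\text{over } q\in\mathcal Q .
$$
This function is nondecreasing in $x$. Define
$$
n_{\mathcal Q}(B)=\max\{n\in\mathbb N\cup\{0\}:\ n\,q_{\mathcal Q}(n)\le B\}.
$$

The intuition is as follows. Late in a run, one observation is unlikely to change the leader, so the knowledge gradient is a Gaussian tail. Its exponent is proportional to $\lambda(q)$. The logarithm of the ratio in (1) is therefore roughly a constant minus $x/q+\alpha\log q$. After $n$ evaluations of two nearly tied designs, $x$ has order $n$. The rule then spends about $q_{\mathcal Q}(n)$ replications on each environment, although one environment can supply only a bounded amount of information.

### 4.2 Theoretical Analysis

The first theorem makes this precise for all menus at once. Proofs are in Appendix A.

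**Theorem 1.** *For every menu $\mathcal Q$ and every $B\ge1$, the rule (1) satisfies*
$$
\frac{c}{1+n_{\mathcal Q}(B)}\le R_{\mathcal Q}(B)\le\frac{C}{1+n_{\mathcal Q}(B)} .
$$

For the unrestricted menu we can identify the constant. Let $X_{(1)}\ge X_{(2)}$ be the two largest test performances. The prior enters only through the density of near ties,
$$
\kappa=\lim_{\eta\downarrow0}\eta^{-1}\,\mathbb P\bigl(X_{(1)}-X_{(2)}\le\eta\bigr)\in(0,\infty).
$$

**Theorem 2.** *Let $\mathcal Q=\mathbb N$. As $B\to\infty$,*
$$
R_{\mathbb N}(B)\sim c_\star\,\kappa\,\sigma_{\rm env}\sigma_{\rm rep}\sqrt{\frac{\tau_{\max}}{\alpha B}},
$$
*where*
$$
c_\star=\frac1{\sqrt\pi}\int_0^\infty\frac{dr}{\sqrt{\cosh r}\,\bigl(1+\sqrt{r\coth r}\bigr)^2}\approx0.267 .
$$
*Moreover, almost surely $0<\liminf N_B/B^{1/3}\le\limsup N_B/B^{1/3}<\infty$.*

## 5 Comparing Menus

For the menu $\{1,\dots,q\}$ we have $q_{\mathcal Q}(n)=\min(n,q)$ at positive integers $n$. For the menu $\{1,q\}$ we have $q_{\mathcal Q}(n)=q$ exactly when $n>q\log q/(q-1)$. Theorem 1 gives the following rates.

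| Menu | Order of the Bayes regret |
|---|---|
| $\{1\}$ | $1/B$ |
| a fixed finite menu, $B$ large | $(\max\mathcal Q)/B$ |
| $\{1,\dots,q\}$ | $\min\{q/B,\ 1/\sqrt B\}$ |
| $\mathbb N$ | $1/\sqrt B$ |
| $\{1,q\}$ with $2\le q\le B$ | $\min\{q/B,\ 1/\log q\}$ |

### 5.1 Takeaways

1. **Free choice squares the cost of accuracy.** No policy has regret below $c/B$ (Lemma 5). Reaching regret $\varepsilon$ takes order $1/\varepsilon$ interactions with the menu $\{1\}$, and order $1/\varepsilon^2$ with the menu $\mathbb N$.

2. **The worst menu gives a logarithmic rate.** If $1\in\mathcal Q$, then $q_{\mathcal Q}(n)\le e^n$. Together with the last row at $q=\lceil B/\log B\rceil$, this shows that, for large $B$,
$$
\sup_{\mathcal Q\ni1}R_{\mathcal Q}(B)\asymp\frac1{\log B}.
$$

3. **Regret is not monotone in the menu.** For the same $q$, the nested menus $\{1\}\subset\{1,q\}\subset\{1,\dots,q\}$ have regrets of order $1/B$, $1/\log B$, and $1/\sqrt B$.

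4. **A heavier cost penalty does not repair the rate.** The exponent $\alpha$ affects only the constants.

## 6 Conclusion and Future Work

The replication menu of BESD determines its rate of convergence through the scalar problem $\min_q(x/q+\log q)$. Dividing the gain by the cost does not screen out wasteful options, so the menu needs to be chosen with care. Our results concern a correctly specified model on a fixed finite set of designs. We ran no experiments, and the bounds do not rule out a benefit from replication at small budgets. Two questions remain.

- **Many designs.** Our constants depend on $M$. It would be useful to know the rate when the discretization grows with the budget.
- **Nearly identical environments.** The constant in Theorem 2 vanishes with $\sigma_{\rm env}$. The transition to a single environment, where replication can remove all noise, requires a different argument.

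## A Proofs

### A.1 Reduction to Pairs of Designs

For a pair $e=\{i,j\}$, fix an orientation and put $\Delta_e=X_i-X_j$. Let $m_e^n$ and $1/I_e^n$ be its posterior mean and variance, and let $S_e^n=m_e^nI_e^n$. For $a=(\theta,\tau,q)$, define
$$
v^n(a)=\operatorname{Var}_n f(\theta,\tau),\qquad
\rho_e^n(a)=I_e^n\,\bigl|\operatorname{Cov}_n(\Delta_e,f(\theta,\tau))\bigr|,\qquad
b_e^n(a)=\frac{\rho_e^n(a)}{\sqrt{\lambda(q)+v^n(a)}} .
$$
Note that $\lambda(q)+v^n(a)\asymp1$ and $b_e^n(a)/I_e^n\le C$. We omit the index $n$ when it is clear.

**Lemma 1.** *For every pair $e=\{i,j\}$ the following hold.*

*(a) With $b=b_e^n(a^n)$, we have $1/I_e^{n+1}=1/I_e^n-(b/I_e^n)^2$. Hence $I_e^{n+1}-I_e^n\ge b^2$.*

*(b) For $\theta=i$ or $\theta=j$, we have $\rho_e^n(\theta,\tau_{\max},q)\ge1/2$.*

*(c) We have $I_e^n\le C+\sum_{k<n}u_k\le C(n+1)$, where*
$$
u_k=\mathbf 1\{\theta^k\in e\}\,\frac{(\tau^k/\tau_{\max})^2}{4\lambda(q^k)} .
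$$

*(d) We have $\operatorname{Var}_nX_i+\operatorname{Var}_nX_j\le C/I_e^n$.*

*(e) On an extension of the probability space,*
$$
S_e^n=Y_e(I_e^n-I_e^0),\qquad Y_e(t)=S_e^0+\Delta_et+W_e(t),
$$
*where $W_e$ is a standard Brownian motion independent of $\Delta_e$. For a bounded stopping time $T$, its increments after time $I_e^T-I_e^0$ are independent of $(\Delta_e,\mathcal F^T)$.*

*Proof.* Part (a) is the Gaussian variance update. Part (b) follows from $\operatorname{Cov}_n(\Delta_e,X_i)-\operatorname{Cov}_n(\Delta_e,X_j)=1/I_e^n$.

The posterior precision matrix of $(X,\tilde X)$ is $P_0+D_n$, where $P_0$ is the prior precision and $D_n\succeq0$ has one diagonal block per design. Let $h$ have entries $1/2$ at $X_i$, $-1/2$ at $X_j$, and zero elsewhere. Cauchy–Schwarz gives $I_e^n\le h^\top(P_0+D_n)h$, which is (c).

The matrix $P_0+D_n$ lies between constant multiples of $\mathrm{Id}+D_n$. Under the latter precision matrix, distinct designs are independent. This gives (d).

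Given $\mathcal F^n$, the next observation is an affine function of $\Delta_e$ plus independent Gaussian noise. Put $d=I_e^{n+1}-I_e^n$, which is $\mathcal F^n$-measurable. By Bayes' rule, the law of $S_e^{n+1}-S_e^n$ given $(\mathcal F^n,\Delta_e)$ is $\mathcal N(\Delta_ed,d)$. Interpolate with independent Brownian bridges, and continue independently if $I_e^n$ stays bounded. This gives (e). ∎

Let $Z$ be standard normal with density $\varphi$. Put
$$
\psi(z)=\mathbb E(Z-z)^+,\qquad G(b,s)=\mathbb E(bZ-|s|)^+=b\,\psi(|s|/b).
$$
We use three standard facts: $\psi(z)\asymp\varphi(z)/(1+z^2)$ for $z\ge0$; $\psi(z)\sim\varphi(z)/z^2$ as $z\to\infty$; and $\partial_bG(b,s)=\varphi(s/b)$.

Call a pair *active* if it contains the leader, and set $g_e(a)=G(b_e(a),S_e)/I_e$. Subtracting the updated mean of the current leader inside the maximum that defines $\nu$ gives
$$
\max_{e\text{ active}}g_e(a)\le\nu(a)\le\sum_{e\text{ active}}g_e(a).\tag{2}
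$$
Say that step $n$ *$\delta$-serves* $e$ if $e$ is active and $g_e(a^n)\ge\delta\,\nu(a^n)$. In that case, (1) and (2) imply
$$
g_e(a^n)\ge\delta\Bigl(\frac{q^n\tau^n}{q\tau}\Bigr)^{\alpha}g_{e'}(\theta,\tau,q)\tag{3}
$$
for every action $(\theta,\tau,q)$ and every active pair $e'$. Finally, let $L_n=\min_{e\text{ active}}|S_e^n|$.

**Lemma 2.** *Suppose step $n$ $\delta$-serves $e$, where $0<\delta\le1$. Put $b=b_e^n(a^n)$ and $z=|S_e^n|/b$. Then:*

*(a) $b\ge c\delta$.*

*(b) $z^2\le C\bigl(1+L_n^2+\log((n+1)/\delta)\bigr)$.*

*(c) If $\delta\ge1/M$, then $c\,q_{\mathcal Q}\bigl(c(1+z^2)\bigr)\le q^n\le C\,q_{\mathcal Q}\bigl(C(1+z^2)\bigr)$.*

*Proof.* For each active $e'$, Lemma 1(b) supplies an action with $q=\min\mathcal Q$ and $b_{e'}\ge c_0$. By (3),
$$
G(b,S_e)/I_e\ge c\delta\,G(c_0,S_{e'})/I_{e'} .
$$
For (a), take $e'=e$ and use $G(b,s)\le(b/c_0)G(c_0,s)$ when $b\le c_0$. For (b), take $e'$ attaining $L_n$. The left side is at most $Ce^{-z^2/2}$, and the right side is at least $c\delta e^{-CL_n^2}/(n+1)$.

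For (c), let $H(q)=-\log g_e(\theta^n,\tau^n,q)$. As $q$ varies, $b$ changes by a bounded factor, and the derivative of $-\log b$ with respect to $1/q$ is of order one. Also
$$
\frac{\partial\log G}{\partial\log b}=\frac{\varphi(z)}{\psi(z)}\asymp1+z^2 .
$$
Hence, for $q<q'$,
$$
c_1(1+z^2)\Bigl(\frac1q-\frac1{q'}\Bigr)\le H(q)-H(q')\le C_1(1+z^2)\Bigl(\frac1q-\frac1{q'}\Bigr).
$$
By (3), $H(q^n)-H(q')\le\alpha\log(q'/q^n)+\log M$ for every $q'\in\mathcal Q$.

Take $x=2C_1(1+z^2)/\alpha$ and $q'=q_{\mathcal Q}(x)$. If $q'<q^n$, the definition of $q'$ gives $x(1/q'-1/q^n)\le\log(q^n/q')$. Therefore
$$
\alpha\log(q^n/q')-\log M\le H(q')-H(q^n)\le\tfrac\alpha2\log(q^n/q'),
$$
so $q^n\le M^{2/\alpha}q'$.

Now take $x=c_1(1+z^2)/(2\alpha)$ and $q'=q_{\mathcal Q}(x)$. If $q'>q^n$, then $x(1/q^n-1/q')\ge\log(q'/q^n)$. Therefore
$$
2\alpha\log(q'/q^n)\le H(q^n)-H(q')\le\alpha\log(q'/q^n)+\log M,
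$$
so $q^n\ge M^{-1/\alpha}q'$. ∎

By (2), every step $(1/M)$-serves some pair. Choose one such pair $e_n$, and write $b_n$ and $z_n$ for the corresponding $b$ and $z$. Parts (a) and (c) of Lemma 1 give
$$
\sum_{n<N}b_n^2\le CN.\tag{4}
$$

### A.2 Proof of Theorem 1

The next lemma shows that $z_n$ cannot stay small for long. It drives both bounds, since a large $z_n$ signals strong evidence and also forces a large $q^n$.

**Lemma 3.** *For $1\le\Lambda\le\sqrt N$,*
$$
\mathbb P\bigl(\#\{n<N:z_n\le\Lambda\}\ge N/2\bigr)\le CN^{-1/2}\bigl(\Lambda/\sqrt N\bigr)^4 .
$$

*Proof.* We may assume $N$ is large. By (4), at most $N/4$ steps have $b_n>C$. On the event in question, some pair $e$ therefore equals $e_n$ at $cN$ or more steps with $|S_e^n|\le C\Lambda$. By Lemmas 1 and 2(a), the corresponding times $I_e^n-I_e^0$ are $c$-separated and lie in $[0,CN]$.

Let $V$ count the integers $0\le k\le CN$ for which $Y_e$ visits $[-C\Lambda,C\Lambda]$ during $[k,k+1]$. We have shown that $V\ge cN$ for some $e$. Fix $e$ and condition on $\Delta_e=w$.

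Suppose $|w|\le1$. From any starting point, a visit during $[k,k+1]$ has probability at most $C\Lambda/\sqrt{k+1}$. Indeed, for $k\ge1$ the variable $Y_e(k)$ has density at most $k^{-1/2}$, and it is independent of the oscillation on $[k,k+1]$, whose mean is bounded. With $k_0=0$, the Markov property gives, for each fixed integer $p\ge1$,
$$
\mathbb E[V^p\mid w]\le p!\sum_{k_1\le\dots\le k_p\le CN}\ \prod_{j=1}^p\frac{C\Lambda}{\sqrt{1+k_j-k_{j-1}}}\le C_p\bigl(\Lambda\sqrt N\bigr)^p.\tag{5}
$$
Taking $p=8$ yields $\mathbb P(V\ge cN\mid w)\le C(\Lambda/\sqrt N)^8$.

For any $w$, the event $V\ge cN$ requires a visit at or after time $cN-1$. This forces $\max_{t\le CN}|W_e(t)|\ge c|w|N-C\sqrt N$. Hence $\mathbb P(V\ge cN\mid w)\le Ce^{-cw^2N}$.

Use the geometric mean of the two bounds for $|w|\le1$, and the second bound otherwise. Integrating against the bounded density of $\Delta_e$ and summing over $e$ proves the lemma. ∎

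**Lemma 4.** *There are constants $C_2,x_0\ge1$ such that, if $N\ge C_2$ is an integer and $B\ge C_2Nq_{\mathcal Q}(N)$, then*
$$
\mathbb P\bigl(r_B>x/\sqrt N\bigr)\le CN^{-1/2}x^{-2}\qquad\text{for all }x\ge x_0 .
$$

*Proof.* For $x\ge N^{3/4}$, use $r_B\le2\max_i|X_i|$ and Markov's inequality with the eighth moment.

Otherwise, put $\Lambda=\sqrt{N/x}\ge N^{1/8}$ and $T=\min\{n:L_n\ge\Lambda\}$. Lemma 2(b) gives $z_n\le C\Lambda$ for $n<T\wedge N$. For large $x_0$, Lemma 3 then gives
$$
\mathbb P(T\ge N)\le CN^{-1/2}x^{-2},
$$
and Lemma 2(c) gives $q^n\le Cq_{\mathcal Q}(N)$ at these steps. Thus $T\le N_B$ on $\{T<N\}$, provided $C_2$ is large.

On that event, let $i$ be the best design, $k$ the leader at time $T$, and $j$ the leader at time $N_B$. If $r_B>x/\sqrt N$, then one of $X_i-X_k$ and $X_k-X_j$ exceeds $x/(2\sqrt N)$. Orient that pair so that its drift $w$ is positive. In the first case its path $Y_e$ reaches $-\Lambda$. In the second it reaches $\Lambda$ and later reaches $0$.

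A Brownian motion with drift $w>0$ ever falls $d$ below its starting point with probability $e^{-2wd}$. Since $\Lambda\ge2|S_e^0|$ for large $N$, each case has conditional probability at most $e^{-w\Lambda}$. Summed over ordered pairs, the probability is at most
$$
C\int_{x/(2\sqrt N)}^\infty e^{-w\Lambda}\,dw=C\sqrt{x/N}\,e^{-\sqrt x/2}\le CN^{-1/2}x^{-2}.\qquad∎
$$

The last ingredient is a standard two-point bound.

**Lemma 5.** *There is $c_3>0$ such that every policy making at most $N\ge1$ evaluations has regret at least $N^{-1/2}$ with probability at least $c_3N^{-1/2}$.*

*Proof.* Put $\eta=N^{-1/2}$. Consider the parameters whose coordinates other than $X_1$ lie in $[0,1]$ and which satisfy $X_1-\max_{j\ne1}X_j\in[\eta,2\eta]$. This set has volume $\eta$. Pair each of its points with the point obtained by lowering $X_1$ by $3\eta$.

At the first point, any recommendation other than design $1$ loses at least $\eta$. At the second, design $1$ loses at least $\eta$. The two laws of the data have Kullback–Leibler divergence at most $D=9/(2\sigma_{\rm env}^2)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities sum to at least $e^{-D}/2$. The prior density is bounded below on both sets, so integration proves the claim. ∎

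*Upper bound of Theorem 1.* If $n_{\mathcal Q}(B)$ is bounded by a constant, use $R_{\mathcal Q}(B)\le C$. Otherwise, Lemma 4 applies with $N=\lfloor n_{\mathcal Q}(B)/C_2\rfloor$, and regrets above $x_0/\sqrt N$ contribute at most $C/N$ to the mean. Smaller regrets contribute at most
$$
\sum_e\mathbb E\bigl[|\Delta_e|;\ |\Delta_e|\le x_0/\sqrt N\bigr]\le C/N .
$$

*Lower bound of Theorem 1.* Let $n=n_{\mathcal Q}(B)+1$, so that $B<nq_{\mathcal Q}(n)$. By Lemma 2(c), there is $\Lambda=C\sqrt n\ge1$ such that $z_k>\Lambda$ implies $q^k\ge c\,q_{\mathcal Q}(n)$.

Take $N=Kn$ for a large constant integer $K$. Then $N/2$ such steps would cost more than $B$. So on $\{N_B\ge N\}$, at least half of the first $N$ steps have $z_k\le\Lambda$. Lemma 3 gives
$$
\mathbb P(N_B\ge N)\le CK^{-2}N^{-1/2}\le\tfrac12c_3N^{-1/2}.
$$
Apply Lemma 5 to the rule stopped at $N_B\wedge N$. It follows that $\mathbb P(r_B\ge N^{-1/2})\ge\frac12c_3N^{-1/2}$, and hence $R_{\mathcal Q}(B)\ge c_3/(2Kn)$. ∎

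### A.3 Proof of Theorem 2

For $\mathcal Q=\mathbb N$, Lemma 2(c) reads $q^n\asymp1+z_n^2$.

**The almost sure statement.** In this paragraph only, constants may be random. Almost surely, $Y_e(t)/t\to\Delta_e\ne0$ for all $e$. Thus $L_n\le C(n+1)$, and Lemma 2 gives $q^n\le C(n+1)^2$. For large $N$, at most $N/4$ of the first $N$ steps have $b_n>C$, by (4). At most $N/4$ have $I^n_{e_n}\le cN$, by Lemmas 1(a) and 2(a). The remaining steps have $z_n\ge cN$. The first $N$ steps therefore cost order $N^3$, as required.

**Localization.** Put $\epsilon=B^{-1/4}$ and $\ell=\log(1/\epsilon)$. Lemma 4 with $N\asymp\epsilon^{-2}$ gives
$$
\mathbb P(r_B>x\epsilon)\le C\epsilon x^{-2}\qquad(x\ge C).\tag{6}
$$
For large fixed $A$, regrets above $A\epsilon$ thus contribute at most $C\epsilon^2/A$. We split the remaining contribution according to the pair $e$ formed by the best and the recommended design.

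Fix $A$ and $e$. Let $\tilde{\mathbb P}=\mathbb P(\,\cdot\mid|\Delta_e|\le A\epsilon)$, and let $E$ be the event that the best design belongs to $e$. Events of $\mathbb P$-probability $o(\epsilon)$ have $\tilde{\mathbb P}$-probability $o(1)$.

Fix $K$ and consider the steps $n\le K\epsilon^{-2}$. Constants may now depend on $A$ and $K$. With $\tilde{\mathbb P}$-probability tending to one,
$$
|\Delta_{e'}|\ge1/\ell\ \text{ for } e'\ne e,\qquad
|m_{e'}^n-\Delta_{e'}|\le\ell/\sqrt{I_{e'}^n}\ \text{ for all }e',n.\tag{7}
$$
The first claim follows from nondegeneracy of the prior. For the second, each standardized posterior error is standard normal under $\mathbb P$, so the failure probability is at most $C\epsilon^{-2}e^{-\ell^2/2}=o(\epsilon)$. Steps 1–3 work on $E$ and (7).

**Step 1: other pairs are negligible.** We first show that $L_n\le C\ell/\epsilon$. If $e$ is active, then
$$
|S_e|\le|\Delta_e|I_e+\ell\sqrt{I_e}\le C\ell/\epsilon .
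$$
Otherwise, let $e'$ consist of the leader and the best design. Then $m_{e'}\Delta_{e'}\le0$, so $|S_{e'}|\le\ell\sqrt{I_{e'}}\le C\ell/\epsilon$. By Lemma 2, every step costs at most $C\ell^2/\epsilon^2$.

Consider the steps that $(1/\ell)$-serve a given pair $e'\ne e$. Each raises $I_{e'}$ by at least $c/\ell^2$, so at most $C\ell^2/\epsilon$ of them have $I_{e'}\le1/\epsilon$. At the others, (7) gives $|m_{e'}|\ge1/(2\ell)$ and Lemma 2(b) gives $z\le C\ell/\epsilon$. By Lemma 1(a), the posterior variance of $\Delta_{e'}$ then falls by
$$
(m_{e'}/z)^2\ge c\epsilon^2/\ell^4 .
$$
That variance is already below $\epsilon$, so there are at most $C\ell^4/\epsilon$ such steps.

Call a step *pure* if it $(1/\ell)$-serves no pair other than $e$. By (2), a pure step $(1-M/\ell)$-serves $e$. We have shown that the other steps number $o(\epsilon^{-2})$ and cost $o(\epsilon^{-4})$ in total.

**Step 2: information grows linearly.** By Lemma 2(a) and (5) with $p=1$, the expected number of pure steps with $|S_e|\le\ell$ is at most $C\ell/\epsilon$. With probability tending to one, it is at most $\ell^2/\epsilon$. At most $C\ell$ pure steps have $I_e\le\ell$.

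Consider any remaining pure step, and put $\iota=1/(4\sigma_{\rm env}^2)$. Fix $0<b'<b''<\sqrt\iota$. For small $\epsilon$, Lemma 1(b) and (d) supply an action with a fixed number of replications and $b_e\ge b''$. By (3), the ratio $G(b_e(a^n),S_e)/G(b'',S_e)$ is bounded below. But $G(b',s)/G(b'',s)\to0$ as $|s|\to\infty$. Hence $b_e(a^n)^2\ge\iota-o(1)$, uniformly over these steps.

Lemma 1 now gives, uniformly in $n\le K\epsilon^{-2}$,
$$
\iota n-o(\epsilon^{-2})\le\sum_{k<n}b_e^k(a^k)^2\le I_e^n\le C+\sum_{k<n}u_k\le C+\iota n.\tag{8}
$$
Since each $u_k\le\iota$, all but $o(\epsilon^{-2})$ steps are *typical*. By this we mean that they are pure, have $|S_e|>\ell$ and $I_e>\ell$, and satisfy
$$
b_e(a^n)^2=\iota+o(1),\qquad u_n=\iota+o(1)
$$
with uniform error terms. At a typical step, the second relation forces $\theta^n\in e$, $\tau^n=\tau_{\max}$, and $q^n\to\infty$. Lemma 1(d) then gives $v(a^n)\to0$, and the first relation gives $\rho_e(a^n)\to1/2$.

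**Step 3: the cost is a Brownian integral.** At a typical step, put
$$
x=\frac{\sigma_{\rm rep}^2S_e^2}{2\rho_e(a^n)^2}\to\infty .
$$
Use $G(b,s)\sim b^3s^{-2}\varphi(s/b)$. For $q=q^n$ and for $q=\lceil x/\alpha\rceil$, it gives
$$
g_e(\theta^n,\tau^n,q)=(1+o(1))\,\Gamma e^{-x/q}
$$
with a common factor $\Gamma$. Writing $y=x/(\alpha q^n)$, inequality (3) becomes $(ye^{1-y})^\alpha\ge1-o(1)$. Hence $y\to1$, that is,
$$
q^n=(1+o(1))\,2\sigma_{\rm rep}^2S_e^2/\alpha .\tag{9}
$$

The processes $Y^\epsilon(t)=\epsilon Y_e(t/\epsilon^2)$ are tight under $\tilde{\mathbb P}$ for locally uniform convergence. By Lemma 2, each pure step costs at most $C(1+S_e^2)$. The atypical steps therefore cost $o(\epsilon^{-4})$ in probability. By (8), (9), and approximation of a Riemann sum,
$$
\epsilon^4\sum_{k<n}q^k\tau^k=\beta\int_0^{\epsilon^2\iota n}Y^\epsilon(t)^2\,dt+o(1),\qquad
\beta=\frac{8\sigma_{\rm env}^2\sigma_{\rm rep}^2\tau_{\max}}{\alpha},
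$$
uniformly in $n\le K\epsilon^{-2}$, in probability.

For a path $Y$, let $\zeta(Y)$ solve $\beta\int_0^\zeta Y^2=1$. For Brownian motion with drift, this integral increases strictly to infinity, so $\zeta$ is finite and continuous at almost every path. Since $K$ is arbitrary and $B=\epsilon^{-4}$,
$$
\epsilon S_e^{N_B}-Y^\epsilon(\zeta(Y^\epsilon))\to0\quad\text{in }\tilde{\mathbb P}\text{-probability on }E.\tag{10}
$$

**Step 4: passage to the limit.** Let $p_e$ be the density of $\Delta_e$ at zero, and let $\pi_e=\mathbb P(E\mid\Delta_e=0)$. Two different pairs are both within $\eta$ of a tie with probability $O(\eta^2)$, so $\kappa=2\sum_ep_e\pi_e$.

Under $\tilde{\mathbb P}$, the pair $(\Delta_e/\epsilon,\mathbf 1_E)$ converges in law to independent variables, uniform on $[-A,A]$ and Bernoulli$(\pi_e)$. We must check that the rescaled Brownian motion is asymptotically independent of both.

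Let $B'=B^{2/5}$. By (6), the regrets $r_B$ and $r_{B'}$ are below $1/\ell$ except with $\mathbb P$-probability $O(\epsilon^{6/5}\ell^2)=o(\epsilon)$. By (7), outside an event of $\tilde{\mathbb P}$-probability $o(1)$, each of the two recommendations lies in $e$ exactly when $E$ occurs. Thus $E$ can be replaced by an event in $\mathcal F^{N_{B'}}$. Moreover, $I_e^{N_{B'}}\le CB'=o(\epsilon^{-2})$. Lemma 1(e) now gives the required independence.

When the recommendation lies in $e$, the sign of $S_e^{N_B}$ determines it. Define
$$
p(h)=\mathbb P\bigl(Y(\zeta(Y))<0\bigr),\qquad Y(t)=ht+W(t).
$$
We check in Step 5 that $Y(\zeta(Y))\ne0$ almost surely for almost every $h$. By (10), the contribution of $e$ to $\epsilon^{-2}\mathbb E[r_B;r_B\le A\epsilon]$ then tends to $2p_e\pi_e\int_0^Ahp(h)\,dh$. Summing over $e$ and letting $A\to\infty$ gives
$$
\sqrt B\,R_{\mathbb N}(B)\to\kappa\int_0^\infty hp(h)\,dh.\tag{11}
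$$

**Step 5: evaluation of the integral.** Let $U(t)=t+W(t)$ and $J_t=\int_0^tU^2$. By Brownian scaling, $p(h)$ is the probability that $U<0$ when $J$ reaches $a=h^4/\beta$. Change variables from $h$ to $a$, and then put $a=J_t$:
$$
\int_0^\infty hp(h)\,dh=\frac{\sqrt\beta}{4}\,\mathbb E\int_0^\infty\frac{U(t)^2}{\sqrt{J_t}}\,\mathbf 1\{U(t)<0\}\,dt .
$$
The same computation with $\mathbf 1\{U(t)=0\}$ gives zero, which is the check promised in Step 4.

Remove the drift by Girsanov's theorem and rescale $[0,t]$ to $[0,1]$. Put $J=\int_0^1W^2$. Since $\int_0^\infty e^{-x\sqrt t-t/2}\,dt=2\psi(x)/\varphi(x)$, the right side equals
$$
\frac{\sqrt\beta}{2}\int_0^\infty x^2\psi(x)\,\mathbb E\bigl[J^{-1/2}\mid W(1)=x\bigr]\,dx .
$$
Write $J^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-r^2J/2}\,dr$. Lévy's formula (Revuz and Yor, 1999, Chapter XI) states that
$$
\mathbb E\bigl[e^{-r^2J/2}\mid W(1)=x\bigr]=\sqrt{\frac r{\sinh r}}\;e^{-(\eta^2-1)x^2/2},\qquad\eta=\sqrt{r\coth r}.
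$$
Insert $\psi(x)=\int_x^\infty(y-x)\varphi(y)\,dy$ and substitute $x=uy$. This gives
$$
\int_0^\infty x^2\psi(x)e^{-(\eta^2-1)x^2/2}\,dx
=\frac32\int_0^1\frac{u^2(1-u)\,du}{(1+(\eta^2-1)u^2)^{5/2}}
=\frac1{2\eta(1+\eta)^2}.
$$
Finally, $\sqrt{r/\sinh r}\,/\eta=1/\sqrt{\cosh r}$. Therefore
$$
\int_0^\infty hp(h)\,dh=c_\star\sqrt{\beta/8}=c_\star\,\sigma_{\rm env}\sigma_{\rm rep}\sqrt{\tau_{\max}/\alpha}.
$$
Substituting into (11) proves Theorem 2. ∎
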